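# A Reweighting based Algorithm for Learning Intersections of Half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Vempala's bound for learning an intersection of $l$ homogeneous half-spaces in $\mathbf R^n$ whose normals lie in a $k$-dimensional subspace. If the density of the examples is within a factor $p$ of uniform on the ball, then $poly(n)\,l\,(Cpk/\epsilon)^{2k}\log(1/\delta)$ time and examples suffice, for an absolute constant $C$. This replaces a factor $\log n$ in the base of the original bound by a constant. The relevant subspace is never approximated. Instead, one convex program reweights the positive examples so that fewer than $2k$ coordinates nearly determine each normal vector.

## 1 Introduction

We study the problem of learning an intersection of half-spaces from random labeled examples. One half-space can be learned by linear programming, but fitting two to an arbitrary sample is NP-hard [5]. Over general distributions, even with a margin, the recent algorithm of Patel and Vempala [14] takes time exponential in about $\sqrt n$.

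More is possible when the distribution is restricted. Baum [2] learned two homogeneous half-spaces over symmetric distributions, and Blum and Kannan [4] learned any constant number over the uniform distribution on the ball. Theorem 1 of Vempala [15] allows $l$ homogeneous half-spaces whose normals span $k$ dimensions, and any density within a factor $p$ of uniform. It bounds the time and the number of examples by

$$poly(n)\; l\,\Big(\frac{8pk\log n}{\epsilon}\Big)^{2k}\log\frac1{\epsilon\delta}. \tag{1}$$

The argument first approximates the dual cone of the positive region. It then removes $n-k$ irrelevant directions one at a time, by random sampling, and tracks the accumulated error. This part is delicate. In Lemma 3 of [15], the sampled direction of least width must be orthogonal to the relevant subspace to within about $\alpha/\sqrt n$, while widths are known only to within $\alpha$. We were unable to verify that step.

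Later results do not imply (1). The journal version [16] treats logconcave distributions in time $n^{O(k)}$. The algorithms of [8] tolerate noise and more general densities, again with an exponent of $n$ that grows with $k$. A fixed exponent is known for exactly Gaussian examples [10, 12, 17]. Even there, Klivans, Stavropoulos and Vasilyan [12] found a gap in the proof of the $poly(n)(k/\epsilon)^{O(k)}$ bound of [17], and recovered that bound under a non-degeneracy assumption.

We prove (1) for an algorithm that keeps the grid search and greedy pruning of [15] but replaces the dimension reduction. This simplifies the analysis in three ways:

- The dual cone of the sample need not be close to the true one. The dimension reduction needs only Markov's inequality, with no volumes of spherical regions and no uniform convergence.
- The subspace we compute need not be close to the relevant one, so thin or degenerate cones need no special treatment.
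- The subspace is found in one step, so no errors accumulate.

Here is the idea. Let $\mu$ be a distribution on positive examples, and suppose that $v\cdot x\le0$ and $w\cdot x\le0$ on its support. Then

$$\mathsf E_\mu|(v-w)\cdot x|\;\le\;-(v+w)\cdot\mathsf E_\mu x. \tag{2}$$

We choose $\mu$ to have mean nearly zero and to be well spread in all directions outside a low-dimensional subspace $W$. If $v$ and $w$ have the same projection on $W$, then (2) forces them to be close. So we can guess the projection of a true normal and recover the rest by linear programming. Such a $\mu$ exists because a large sample contains points near the apex of the positive cone that look Gaussian in the irrelevant directions.

Several ingredients are borrowed. Directions of low variance are used in [4, 17]. Reweighting a sample to imitate a hidden random subsample is familiar from semi-random models [7]. Gaussians squeezed along a known direction appear in [10], and bounds on the variance of quadratic forms appear in [9, 10]. Lemma 2 uses the fourth moment method [3], and inequality (6) is an elementary weak form of Ball's bound on Gaussian surface area [1].

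Section 2.1 finds the weights, Section 2.2 makes the above argument precise, and Sections 2.3 and 2.4 bound the error and the cost.

### 1.1 Preliminaries

The target is $P=\{x : w_i\cdot x\le0,\ i=1,\dots,l\}$, where the $w_i$ are unit vectors in an unknown $k$-dimensional subspace $V$. Examples come from a distribution $\mathcal D$ whose density, relative to the uniform distribution on the unit ball, lies between $1/p$ and $p$. The error of a hypothesis $H$ is $\mathcal D(H\triangle P)$. We take $n\ge2$ and $0<\epsilon,\delta\le 1/2$, and write $C$ for sufficiently large absolute constants.

Rescale each example so that its length is that of an independent standard Gaussian vector. This changes neither the labels nor the probability of any cone. We may therefore assume that

$$\gamma/p\le\mathcal D\le p\gamma, \tag{3}$$

where $\gamma$ is the standard Gaussian measure on $\mathbf R^n$.

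Time is counted in arithmetic operations. As with any algorithm that solves convex programs, including that of [15], the polynomial factor in the time also depends on the bit length of the numbers involved (the examples, $p$ and $\epsilon$). We use two standard tools.

**Fact 1** ([11, Chapters 4 and 6]) *A system of $m$ linear inequalities in $d$ unknowns can be solved in time $m\cdot poly(d)$. In the same time, a polynomial-time computable convex Lipschitz function can be minimized to constant additive accuracy over the convex hull of $m$ points of $\mathbf R^d$. The answer is given as a convex combination of at most $d+1$ of the points.*

The time is linear in $m$ because each oracle call of the ellipsoid method is one pass through the list.

**Fact 2** ([13], [6]) *Consider a class of sets of VC-dimension $d$ and a sample of size $C\epsilon^{-1}(d\log\frac1\epsilon+\log\frac1\delta)$, with empirical distribution $\hat{\mathcal D}$. With probability at least $1-\delta/3$, every set $B$ in the class satisfies*
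$$\mathcal D(B)\le2\hat{\mathcal D}(B)+\epsilon/16\quad\text{and}\quad\hat{\mathcal D}(B)\le2\mathcal D(B)+\epsilon/16 .$$
*Intersections of $s$ half-spaces in $\mathbf R^n$ have VC-dimension $O(ns\log 2s)$.*

If $k=1$, then $P$ is a half-space or a null set, and one linear program on $O(n\epsilon^{-1}\log\frac1{\epsilon\delta})$ examples learns it. From now on $k\ge2$. Put

$$\theta=\frac{\epsilon}{64pk},\qquad \sigma=\frac{\theta}{900k},\qquad q_A(x)=x^TAx-\operatorname{tr}A .$$

Call a probability distribution $\mu$ on $\mathbf R^n$ *balanced* if

$$|\mathsf E_\mu x|\le 3\sigma\sqrt k \tag{4}$$

and, for every symmetric matrix $A$,

$$\mathsf E_\mu\, q_A(x)^2\le1.2\,k\,\|A\|_F^2 . \tag{5}$$

### 1.2 The Algorithm

The algorithm uses three independent samples $S_0,S_1,S_2$, whose sizes are fixed in the analysis.

1. **Reweight.** Solve a convex program to find a balanced distribution $\mu$ supported on $O(n^4)$ positive examples of $S_0$. If none is found, label every point negative and stop.

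2. **Find the flat directions.** Let $W$ be the span of the eigenvectors of $\mathsf E_\mu xx^T$ with eigenvalue less than $1/10$.

3. **Cover the dual.** Tile $W$ with cubes of diameter $\theta/2$, and let $M$ be the number that meet the unit ball. For each of these, use linear programming to look for a vector $v\in\mathbf R^n$ such that
   - the projection of $v$ on $W$ lies in the cube, and
   - $v\cdot x\le0$ for every $x$ in the support of $\mu$ and every positive $x$ in $S_1$.

   Let $U$ contain one solution for each feasible cube.

4. **Prune.** Let $l'=\min(l,M)$ and $s=\lceil l'\ln(8/\epsilon)\rceil$. In each of $s$ rounds, choose the $u\in U$ that has $u\cdot x>0$ for the most remaining negative examples of $S_2$, and delete those examples. Output the intersection $H$ of the chosen half-spaces $u\cdot x\le0$.

## 2 Its analysis

**Theorem 1** *With probability at least $1-\delta$, the algorithm outputs an intersection of $O(l\log\frac1\epsilon)$ half-spaces with error at most $\epsilon$. Its running time and number of examples are at most*
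$$poly(n)\; l\,\Big(\frac{Cpk}{\epsilon}\Big)^{2k}\log\frac1\delta .$$

This implies (1). Indeed, $C\le8\log n$ for all but finitely many $n$, and for the remaining $n$ the factor $C^{2k}\le C^{2n}$ is bounded.

### 2.1 Balanced weights in a large sample

**Lemma 1** *Suppose that $\mathcal D(P)\ge\epsilon$, and let $|S_0|=\lceil Cn^4p^2\epsilon^{-1}\sigma^{-k}\log\frac1\delta\rceil$. With probability at least $1-\delta/3$, some distribution on the positive examples of $S_0$ satisfies (4) and (5) with the constants $2$ and $1.1$ in place of $3$ and $1.2$.*

**Proof.** Let $y$ be a standard Gaussian vector in $V$ conditioned to lie in $P$. Let $z$ be an independent standard Gaussian vector in $V^\perp$, and let $\nu$ be the law of the positive point $x=\sigma y+z$. Since $P$ is a cone, the conditioning does not change the law of $|y|$.

We first check (5) for $\nu$. Let $\|A\|_F=1$, and let $A_1,A_2$ be the diagonal blocks of $A$ on $V$ and $V^\perp$. Then
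$$q_A(x)=q_A(z)+2\sigma\, y^TAz+\sigma^2y^TAy .$$
The first term has second moment $(\operatorname{tr}A_1)^2+2\|A_2\|_F^2\le k\|A_1\|_F^2+2\|A_2\|_F^2\le k$. The other two have $L_2$ norms at most $2\sigma\sqrt k$ and $2\sigma^2k$. Hence $\mathsf E_\nu q_A^2\le1.03k$.

Next take $t=C_0n^4$ independent points $x_j=\sigma y_j+z_j$ from $\nu$, and write $\hat{\mathsf E}$ for the average over them. If the constant $C_0$ is large, then with probability at least $0.9$ all of the following hold:

$$\hat{\mathsf E}\,q_A^2\le1.05k\|A\|_F^2\ \text{ for all }A,\qquad \hat{\mathsf E}|y|\le1.5\sqrt k,$$
$$\Sigma:=\hat{\mathsf E}\,zz^T\succeq\tfrac12I\ \text{ on }V^\perp,\qquad |\hat{\mathsf E}z|\cdot\max_j|z_j|\le\tfrac1{200}.$$

To see the first three, consider the entries of $\hat{\mathsf E}(xx^T-I)^{\otimes2}$, the number $\hat{\mathsf E}|y|/\sqrt k$, and the entries of $\Sigma$. These are $O(n^4)$ averages, each of variance $O(1/t)$, since the coordinates of $x$ and $z$ have bounded eighth moments. Their total squared error has mean $O(1/C_0)$, so Markov's inequality applies. For the fourth, $\mathsf E|\hat{\mathsf E}z|^2\le n/t$ and $\mathsf E\max_j|z_j|^4\le3n^2t$. By Markov's inequality the product is $O(nt^{-1/4})=O(C_0^{-1/4})$ with probability $0.95$.

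Now tilt the weights slightly to cancel the mean of $z$. Let $a=\Sigma^{-1}\hat{\mathsf E}z$, so that $|a\cdot z_j|\le0.01$ for all $j$. Let $\mu$ give $x_j$ a weight proportional to $1-a\cdot z_j$. All weights are positive and at most $1.03/t$. Also $\mathsf E_\mu z=0$, because $\hat{\mathsf E}z-\Sigma a=0$. Therefore
$$|\mathsf E_\mu x|\le1.03\,\sigma\,\hat{\mathsf E}|y|\le2\sigma\sqrt k,\qquad \mathsf E_\mu q_A^2\le1.03\,\hat{\mathsf E}q_A^2\le1.1k\|A\|_F^2 .$$

It remains to find such points inside $S_0$. The density of $\nu$ relative to $\gamma$ is at most $\sigma^{-k}/\gamma(P)$, and $\gamma(P)\ge\epsilon/p$. So (3) gives $\mathcal D\ge\beta\nu$, where $\beta=\epsilon\sigma^k/p^2$. We may thus regard each example as drawn from $\nu$ with probability $\beta$, and from another distribution otherwise. With probability at least $1/2$, a block of $\lceil2t/\beta\rceil$ examples contains at least $t$ draws from $\nu$ and the first $t$ have the four properties above. The sample $S_0$ contains $\lceil\log_2(3/\delta)\rceil$ independent blocks. $\square$

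To carry out Step 1, minimize
$$\max\Big\{\frac{|\mathsf E_\mu x|}{3\sigma\sqrt k},\ \max_{\|A\|_F=1}\frac{\mathsf E_\mu q_A^2}{1.2k}\Big\}$$
to within $1/12$, and accept $\mu$ if the value is at most $1$. This is a convex function of the $O(n^4)$ moments of $\mu$ of degree at most four, and evaluating it is an eigenvalue computation. The moment vector ranges over the convex hull of at most $|S_0|$ points, so Fact 1 applies. In the event of Lemma 1 the minimum is at most $11/12$, and Step 1 succeeds.

### 2.2 A subspace that determines the normals

**Lemma 2** *Let $\mu$ be balanced, and let $W$ be as in Step 2.*

*(a) $\dim W\le2k-2$.*

*(b) Suppose that $|w|=1$, and that $v\cdot x\le0$ and $w\cdot x\le0$ on the support of $\mu$. If the projections of $v$ and $w$ on $W$ are within $\theta/2$ of each other, then $|v-w|\le\theta$.*

**Proof.** (a) Let $r=\dim W$, and let $A$ be the orthogonal projection onto $W$. Then $\mathsf E_\mu q_A\le-0.9r$, so (5) gives $0.81r^2\le1.2kr$. Hence $r<1.5k\le2k-1$.

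(b) Suppose that $|v-w|>\theta$. Put $u=(v-w)/|v-w|$ and $X=u\cdot x$. The component of $u$ orthogonal to $W$ has squared length at least $3/4$, so $\mathsf E_\mu X^2\ge3/40$. Taking $A=uu^T$ in (5) gives $(\mathsf E_\mu X^4)^{1/2}\le1+\sqrt{1.2k}\le2\sqrt k$. By Hölder's inequality,
$$\mathsf E_\mu|X|\ \ge\ \frac{(\mathsf E_\mu X^2)^{3/2}}{(\mathsf E_\mu X^4)^{1/2}}\ >\ \frac1{100\sqrt k}.$$
On the other hand, $|v+w|\le2+|v-w|$, so (2) and (4) give
$$\mathsf E_\mu|X|\ \le\ \frac{|v+w|}{|v-w|}\,|\mathsf E_\mu x|\ \le\ \frac3\theta\cdot3\sigma\sqrt k\ =\ \frac1{100\sqrt k},$$
a contradiction. $\square$

### 2.3 Covering the dual

The cubes examined in Step 3 have side $\theta/(2\sqrt r)$. They lie in the $r$-dimensional ball of radius $2$, whose volume is at most $(8\pi e/r)^{r/2}$. By Lemma 2(a),
$$M\le(17/\theta)^{r}\le(17/\theta)^{2k-2}.$$

Each $w_i$ is feasible for a cube containing its projection. By Lemma 2(b), the solution $v_i\in U$ found for that cube satisfies $|v_i-w_i|\le\theta$. We show that these vectors reject nearly all negative points, however large $l$ is.

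**Lemma 3** *If $|v_i-w_i|\le\theta$ for all $i$, then the set $Q=\{x: v_i\cdot x\le0\text{ for all }i\}$ satisfies $\gamma(Q\setminus P)\le4k\theta$.*

**Proof.** Write a standard Gaussian vector as $x=y+z$, with $y\in V$ and $z\in V^\perp$, and let $g(y)=\max_iw_i\cdot y$. We claim that for every $\tau>0$,
$$\mathsf P[\,0<g(y)\le\tau\,]\le\tau\sqrt k. \tag{6}$$

Let $B$ be this event. On any line the convex function $g$ has at most two monotone pieces, so its total variation within $B$ is at most $2\tau$. The Gaussian density on a line is at most $1/\sqrt{2\pi}$. Integrating along lines parallel to a vector $u\in V$ therefore gives
$$\mathsf E\big[\,|u\cdot\nabla g(y)|\,\mathbf 1_B\big]\le\sqrt{2/\pi}\;\tau\,|u| .$$
Average this over a standard Gaussian $u\in V$. Since $|\nabla g|=1$ almost everywhere, the left side becomes $\sqrt{2/\pi}\;\mathsf P[B]$. Since $\mathsf E|u|\le\sqrt k$, we obtain (6).

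Now let $i$ be the first index attaining $g(y)$, and let $d=w_i-v_i$. If $x\in Q\setminus P$, then $0<g(y)=w_i\cdot x\le d\cdot x$. As $d$ depends only on $y$, we can write $d\cdot z=|d_\perp|\,\xi$, where $d_\perp$ is the component of $d$ in $V^\perp$ and $\xi$ is a standard normal variable independent of $y$. By Cauchy–Schwarz, $d\cdot x\le\theta R$, where $R=\sqrt{|y|^2+\xi^2}$.

The event $0<g(y)\le\theta R$ depends only on the direction of the Gaussian vector $(y,\xi)$, so it is independent of $R$. Since $\mathsf ER^2=k+1\le 2k$, we have $R\le2\sqrt k$ with probability at least $1/2$. Thus
$$\gamma(Q\setminus P)\le\mathsf P[\,0<g(y)\le\theta R\,]\le2\,\mathsf P[\,0<g(y)\le2\theta\sqrt k\,]\le4k\theta.\qquad\square$$

### 2.4 Pruning the candidates

**Proof of Theorem 1.** Choose $|S_0|$ as in Lemma 1. As $K$ ranges over intersections of at most $s$ half-spaces, the classes $\{P\setminus K\}$ and $\{K\setminus P\}$ have VC-dimension $O(ns\log2s)$. Let $|S_1|=|S_2|=N$ be the corresponding sample size in Fact 2. Apply that fact to the first class on $S_1$ and to the second on $S_2$. Together with Lemma 1, this excludes events of total probability at most $\delta$.

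*The error.* If the algorithm stops in Step 1, then $\mathcal D(P)<\epsilon$, and its answer has error less than $\epsilon$. Otherwise $H$ contains every positive example of $S_1$, so $\mathcal D(P\setminus H)\le\epsilon/16$.

By Lemma 3 and (3), $\mathcal D(Q\setminus P)\le4pk\theta=\epsilon/16$. So the number $b$ of negative examples of $S_2$ inside $Q$ is at most $3\epsilon N/16$. The $v_i$ take at most $l'$ distinct values. If $b+e$ negative examples remain before a round of Step 4, then some $v_i$ rejects at least $e/l'$ of them, and so does the greedy choice. The number left after $s$ rounds is therefore at most
$$b+(1-1/l')^sN\le5\epsilon N/16 .$$
Fact 2 gives $\mathcal D(H\setminus P)\le11\epsilon/16$, so the total error is less than $\epsilon$.

*The cost.* Steps 1 and 2 take time $poly(n)|S_0|$. Since $k\ge2$,
$$p^2\epsilon^{-1}\sigma^{-k}\le(240k)^{2k}(p/\epsilon)^{k+2}\le(240pk/\epsilon)^{2k},$$
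so both this time and $|S_0|$ are within the stated bound.

Since $l'\le M$, we have $\log2s=O(k\log\frac1\theta)$. Hence
$$N=O\Big(\frac{nkl}{\epsilon}\log^3\frac1\theta\,\log\frac1\delta\Big)=O\Big(nl\,\theta^{-2}\log\frac1\delta\Big).$$
Step 3 solves $M$ linear programs with $N+O(n^4)$ constraints each. Step 4 takes time $O(nMN)$ if we keep a count for each $u\in U$ and update the counts whenever an example is deleted. Together they cost
$$poly(n)\,MN\le poly(n)\,l\,(17/\theta)^{2k}\log\frac1\delta,$$
and $17/\theta=1088\,pk/\epsilon$. $\square$

The proof used only (3). With $p=1$ and $l=k$, it also gives a $poly(n)(k/\epsilon)^{O(k)}$ algorithm for $k$ homogeneous half-spaces under the Gaussian distribution, with no non-degeneracy assumption.

### 2.5 The non-homogeneous case

Theorem 1 of [15] is derived under the standing assumption that the hyperplanes pass through the origin, and so is ours. A later section of [15] proposes to remove this assumption by mapping $x$ to the unit vector in the direction $(nx,1)$.

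We do not claim that extension, because the image distribution does not satisfy the hypothesis of either theorem with polynomial $p$. For large $n$, the cap where the last coordinate is at least $2/n$ covers nearly half of the sphere. Its preimage lies in the ball of radius $1/2$, which has probability at most $p2^{-n}$.

### 2.6 Open problems

Lemma 1 uses the apex of the positive cone in an essential way. What is the complexity of the problem over non-concentrated distributions when the hyperplanes have no common point?

The exponential dependence on $k$ enters twice: in waiting for examples near the apex, and in enumerating the cubes. Can either be avoided?
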